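\documentclass[a4paper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\II}{\mathbb I}
\newcommand{\GG}{\mathbb G}
\newcommand{\HH}{\mathbb H}
\newcommand{\KK}{\mathbb K}
\newcommand{\FF}{\mathbb F}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Low}{\mathrm{Low}}
\newcommand{\Dist}{\mathrm{Dist}}
\newcommand{\Ind}{\mathrm{Ind}}

\title{Index Coding: Achievability of Rate $\frac13$, and of Every Positive Rational Rate Below $\frac12$, Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The index coding problems that achieve symmetric rate $\frac12$ can be recognized in polynomial time, and a similar description has been sought for rate $\frac13$. We show that no algorithmic description exists when the block length is unrestricted. For every fixed rational $R\in(0,\frac12)$, it is undecidable whether the symmetric capacity of a problem is at least $R$. This holds for arbitrary (nonlinear) codes, even when the side-information is given by an undirected graph. For $R=\frac13$ it also holds for groupcast problems with at most three interfering messages per receiver. The main step is a reduction, valid for arbitrary codes, from any problem and any rational target rate to a single unicast problem with target rate $R$. We also prove a gap amplification theorem for groupcast problems. It stretches any given gap, between achievability by linear codes of a fixed characteristic and unachievability by all codes, into a gap between rates $\frac12-\epsilon$ and $\epsilon$.
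\end{abstract}

\section{Introduction}
In index coding \cite{BiK,BBJK}, a source broadcasts to receivers that each demand a message and already know some of the others. The \textit{broadcast rate} $\beta$ is the least number of transmitted symbols per message symbol, in the limit of long messages, and $1/\beta$ is the symmetric capacity. Since $\beta$ is difficult to determine, it is natural to fix a rate and to describe the problems that achieve it. For rate $\frac12$ this has been done completely: there is a polynomial time test, and scalar linear codes suffice \cite{BKL1,Jaf,MCJ}.

Work on rate $\frac13$ has concentrated on scalar linear codes. Their existence is decidable but NP-hard \cite{Pee}. Krishnan and Lalitha \cite{PrL,LaK} found forbidden and feasible interference configurations for them, and asked in \cite{LaK} whether finitely many basic configurations govern rate $\frac13$ feasibility. Less is known about the capacity itself. Non-Shannon inequalities already matter at rate $\frac25$ \cite{SuJ}, and nonlinear codes can be necessary in small unicast problems \cite{SSA}.

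Several general coding questions are now known to be undecidable. They include solvability of networks \cite{Li}, approximate representability of matroids by subspaces \cite{KY} or by random variables \cite{Yas}, and the test $\beta<K$ with $K$ given in the input \cite{Chen}. The standard translations of matroids into index coding \cite{ESG,BKL2} also make the target rate depend on the input. The matroids of \cite{KY,Yas} have rank three, so for vector linear groupcast codes they can be used directly as rate $\frac13$ configurations. This does not extend to nonlinear codes, for which the analogue of dimension is the \textit{dual} of an entropy function. Information inequalities are not preserved by duality \cite{Kac}.

This paper shows that decidability ends exactly at rate $\frac12$. The results are the following, for any fixed rational $R\in(0,\frac12)$.
\begin{itemize}
\item \textit{Rate $R$ contains all of index coding:} Given a problem $\II$ and a rational $d$, we construct a single unicast problem which achieves rate $R$ if and only if $\beta(\II)\le d$ (Theorem \ref{thm:unicast}, Section \ref{sec:red}).
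\item \textit{Undecidability:} No algorithm decides whether an undirected problem achieves rate $R$ (Theorem \ref{thm:main}, Section \ref{sec:undec}). For $R=\frac13$, the same is true of groupcast problems whose interfering sets have size at most three, and this size is optimal (Corollary \ref{cor:three}).
\item \textit{Gap amplification:} Given $\II$, $d$, $\epsilon$ and a prime $p$, we construct a groupcast problem with two properties. Its linear broadcast rate in characteristic $p$ is at most $2+\epsilon$ if that of $\II$ is at most $d$. Its broadcast rate is at least $1/\epsilon$ if $\beta(\II)\ge d+\epsilon$. So even a very coarse test for linear rate $\frac13$ would compute the linear capacity of every problem (Theorem \ref{thm:scale} and Corollary \ref{cor:gap}, Section \ref{sec:gap}).
\end{itemize}

\textit{Notations:} We write $[1:n]$ for $\{1,\dots,n\}$ and $\FF$ for a finite field. For sets $A_i$ we put $A_J=\bigcup_{i\in J}A_i$, and for subspaces $V_i$ we put $V_J=\sum_{i\in J}V_i$. Inside a set function, commas denote unions.

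\section{Review of Index Coding}
A (groupcast) problem $\II$ has messages $W_v$, $v\in{\cal W}$, and a finite list of receivers $(k,J)$, where $k\notin J$. Such a receiver demands message $k$, has \textit{interfering set} $J$, and knows all other messages. Every message is demanded at least once. The problem is \textit{single unicast} if every message is demanded exactly once. It is \textit{undirected} if, in addition, interference is symmetric. The interfering sets are then the neighbourhoods $N(k)$ of a graph, the complement of the side-information graph.

A \textit{code} maps messages in a finite alphabet $\cal A$ to a codeword $Y\in{\cal Y}$ from which all receivers decode without error. Its \textit{length} is $\log|{\cal Y}|/\log|{\cal A}|$. A \textit{linear} code of length $L/m$ assigns an $m$-dimensional precoding subspace $V_v\subseteq\FF^L$ to each message, such that $V_k\cap V_J=0$ for every receiver $(k,J)$. Extending the field, or restricting scalars to a subfield, does not change the length.

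\begin{definition}[Broadcast rates, achievability]
The infimum of the lengths of codes for $\II$ is $\beta(\II)$. Rate $R$ is \textit{achievable} if $\beta(\II)\le1/R$. The infimum over linear codes in characteristic $p$ is $\lambda_p(\II)$, and $\lambda_*=\inf_p\lambda_p$. A statement about $\lambda$ applies to each $\lambda_p$ and to $\lambda_*$.
\end{definition}
By using a code repeatedly, $\beta$ can be approached with $m$-bit messages for all large $m$.

\begin{definition}[Rank function]
With independent uniform messages, the \textit{rank function} of a code is
\[
r(A)=H(Y\mid W_{{\cal W}\setminus A})/\log|{\cal A}|,\qquad A\subseteq{\cal W}.
\]
Pointwise limits of such functions are also called rank functions. We write $r(A|C)=r(A,C)-r(C)$, and say that $C$ \textit{spans} $A$ if $r(A|C)=0$.
\end{definition}
For a linear code, $r(A)=\dim V_A/m$. Every rank function is a polymatroid, that is, it is monotone and submodular and $r(\emptyset)=0$. Hence $r(A|C)$ does not increase when $C$ grows, and
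\begin{equation}\label{eq:tri}
r(A|C)\le r(A|B)+r(B|C).
\end{equation}
Decodability gives $r(k|J)=r(k)=1$ for every receiver $(k,J)$. If $\beta(\II)\le b$, compactness gives a rank function with $r({\cal W})\le b$. If $\lambda(\II)\le b$, it can be taken to come from linear codes.

\section{Prior Results on Rate $\frac12$ and on Matroids}
\begin{theorem}[\cite{BKL1,Jaf}]\label{thm:half}
Whether $\beta(\II)\le2$ is decidable in polynomial time.
\end{theorem}
If all interfering sets are empty then $\beta=1$, and otherwise $\beta\ge2$. So every rate $R\ge\frac12$ is easy to test.

Let $M$ be a matroid on a finite set $E$, with rank function $h$. It is \textit{almost entropic} if $h$ lies in the closure of the set of joint entropy functions, which is a convex cone. It is \textit{almost multilinear} if for every $\epsilon>0$ there are an integer $c$ and subspaces $(V_e)_{e\in E}$ of a vector space with $|\dim V_S/c-h(S)|<\epsilon$ for all $S\subseteq E$. For each $\epsilon$ the field may be taken finite \cite{Rad}.

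\begin{theorem}[{\cite[Section 9]{KY}, \cite[Section 7]{Yas}}]\label{thm:KY}
There are a finitely presented group with undecidable word problem, and an algorithm that maps each word to a finite family of matroids, with the following properties. If the word is nontrivial, some member of the family is almost multilinear. If the word is trivial, no member is almost entropic.
\end{theorem}

\section{A Necessary and a Sufficient Condition for Arbitrary Codes}
The first lemma says that a rank function which imitates a problem $\II$, modulo some set $C$, yields an actual code for $\II$. It is a conditional form of the multiletter characterization of capacity (see \cite{ArK}). The passage to zero error follows \cite{LaE}.

\begin{lemma}\label{lem:embed}
Let $\II$ have messages $[1:n]$, and let $r$ be a rank function for any problem. Let $C,A_1,\dots,A_n$ be sets of messages of the latter, such that $r(A_k|C,A_J)\ge t$ for every receiver $(k,J)$ of $\II$. Then
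\[
r(A_{[1:n]}|C)\ge t\,\beta(\II).
\]
If $r$ comes from linear codes, $\beta$ can be replaced by the corresponding $\lambda$.
\end{lemma}
\begin{IEEEproof}
We may assume that $t>0$ and, by continuity, that $r$ comes from a single code. If a message lies in several of the sets, write it as a sum modulo $|{\cal A}|$ of independent uniform summands, one for each of these sets. This preserves the ranks of unions of the sets, so we may assume that they are disjoint.

Put $X_i=W_{A_i}$, and let $Z$ consist of $Y$ and all messages outside $C\cup A_{[1:n]}$. In units of $\log|{\cal A}|$,
\begin{align*}
I(X_1,\dots,X_n;Z)&=r(A_{[1:n]}|C)=:\rho,\\
I\big(X_k;Z,(X_i)_{i\notin J\cup\{k\}}\big)&=r(A_k|C,A_J)\ge t.
\end{align*}
For each $i$, draw an i.i.d.\ codebook of rate $t-\epsilon$ from the law of $X_i$. Draw one more codebook, of rate $\rho+\epsilon$, from the law of $Z$. The messages of $\II$ select one word from each of the first $n$ codebooks. The source sends the index of a $Z$-word jointly typical with them. A receiver $(k,J)$ looks for the unique word of codebook $k$ that is jointly typical with this $Z$-word and with its side-information. By the covering and packing lemmas \cite[Chapter 3]{ElK}, the error probability tends to zero.

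Thus for large message length $m$, some choice of codebooks succeeds on at least half of $\FF_2^{nm}$. With positive probability, $nm+1$ random translates of the successful set cover $\FF_2^{nm}$. The source names a suitable translate using $O(\log m)$ bits and encodes the translated messages. This removes all errors, and letting $\epsilon\to0$ gives $\beta(\II)\le\rho/t$.

For a linear code with message dimension $m$, extend the field and pass to the quotient by $V_C$. Assign to message $i$ of $\II$ the span of $\lceil tm\rceil$ random vectors from the image of $V_{A_i}$. With high probability this is a linear code of length at most $\rho/t$.
\end{IEEEproof}

Let $q\II$ consist of $q$ copies of $\II$, with every receiver knowing nothing about the other copies. The \textit{lexicographic product} of $\II$ and $\KK$ has message set ${\cal W}_\II\times{\cal W}_\KK$. For receivers $(k,J)$ of $\II$ and $(k',J')$ of $\KK$, it has a receiver that demands $(k,k')$ and has interfering set $(J\times{\cal W}_\KK)\cup(\{k\}\times J')$. We write $\II^q$ for the $q$-fold product. The following facts are essentially known \cite{BKL2,ArK}.

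\begin{corollary}\label{cor:prod}
We have $\beta(q\II)=q\beta(\II)$ and $\lambda(q\II)=q\lambda(\II)$. Also $\beta(\II^q)\ge\beta(\II)^q$ and $\lambda_p(\II^q)=\lambda_p(\II)^q$.
\end{corollary}
\begin{IEEEproof}
Concatenation and tensor products give the upper bounds. For $q\II$, apply Lemma \ref{lem:embed} to each copy, with $C$ the union of the earlier copies, and add. For a product, put $A_i=\{i\}\times{\cal W}_\KK$. One application of the lemma gives $r(A_k|A_J)\ge\beta(\KK)$, and a second gives total rank at least $\beta(\KK)\beta(\II)$. The linear case is the same.
\end{IEEEproof}

The next lemma is a hashing form of the local colouring idea of \cite{SDL}.

\begin{lemma}\label{lem:hash}
Suppose a code for $\II$ leaves at most $|{\cal A}|^\rho$ possible codewords for every receiver and every value of its side-information. Then $\beta(\II)\le\rho$. If the code is linear, the corresponding $\lambda(\II)$ is at most $\rho$.
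\end{lemma}
\begin{IEEEproof}
Let there be $n$ messages and $T$ receivers, and use the code $\ell$ times. Hash its codewords at random into $\lceil2T|{\cal A}|^{\rho\ell}\rceil$ values. For a fixed message tuple, with probability at least $\frac12$ every receiver identifies the codeword from its hash. Hence some list of $O(n\ell\log|{\cal A}|)$ hash functions serves all tuples. Send the index of a suitable function and its value, and let $\ell\to\infty$. In the linear case, $\dim V_{J\cup\{k\}}\le\rho m$ for all receivers. Over a large extension field, a random linear map into dimension $\lfloor\rho m\rfloor$ is injective on all these spaces with high probability.
\end{IEEEproof}

\section{Interference Configurations That Force Fractional Alignment}\label{sec:conf}
From here until the end of Section \ref{sec:undec}, fix a rational $b=2+\delta$ with $\delta>0$. At broadcast rate $b$, two messages $y,z$ that interfere at a common receiver satisfy $r(y|z)\le\delta$. This is the basis of the alignment chain bounds of \cite{MCJ,Jaf}. We show that every rational bound on $r(y|z)$ in $(0,1)$ can be forced.

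\begin{definition}[Configurations, enforceable conditions]
A \textit{configuration} is a graph in which some pairwise nonadjacent vertices are marked as \textit{terminals}. A polymatroid $r$ on its vertices is \textit{admissible} if its total rank is at most $b$, every vertex has rank $1$, and $r(v|N(v))=1$ for every nonterminal $v$.

A \textit{colouring} gives each vertex a subset of $[0,b)$ of measure $1$, which is a finite union of half-open rational intervals, such that adjacent vertices get disjoint sets. For coloured vertices we read $r(A)$ as the measure of the union of their sets.

A condition on the ranks of the terminals is \textit{enforceable} if, for some configuration,
\begin{itemize}
\item every admissible polymatroid satisfies the condition, and
\item every colouring of the terminals that satisfies the condition extends to the whole configuration.
\end{itemize}
\end{definition}
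We use three conditions:
\begin{align*}
\Up_s(z;F)&:\quad r(F|z)\le s,\\
\Dist_u(y,z)&:\quad r(y|z)\le u,\\
\Low_t(e;F)&:\quad r(e|F)\ge t\ \text{ and }\ r(F)\le b-1.
\end{align*}
The second is symmetric in $y$ and $z$. To \textit{impose} an enforceable condition on some vertices means to attach a fresh copy of its configuration at these vertices. We denote a vertex and its colour set by the same letter.

\begin{lemma}\label{lem:dist}
For every rational $u\in(0,1)$, the condition $\Dist_u$ is enforceable. For fixed $b$, the configuration can be built in time polynomial in the denominator of $u$.
\end{lemma}
\begin{IEEEproof}
\textit{Step 1: $\Up_\delta$ is enforceable for every $F$.} Add one vertex adjacent to $z$ and to all of $F$.

\textit{Step 2: If $\Dist_v$ is enforceable, so is $\Dist_{jv}$ for integers $j\ge1$.} Impose $\Dist_v$ along a chain of $j$ steps from $y$ to $z$, and use (\ref{eq:tri}). To colour the chain, exchange $y\setminus z$ for $z\setminus y$ in $j$ equal parts.

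\textit{Step 3: If $0<t<1$ and $\Dist_{1-t}$ is enforceable, so is $\Low_t$.} Add a vertex $e'$ adjacent to all of $F$, and impose $\Dist_{1-t}(e',e)$. Then $r(F)\le b-1$ and $1=r(e'|F)\le1-t+r(e|F)$. To colour $e'$, take a set disjoint from those of $F$ which contains a part of $e$ of measure $t$.

We need $\Low_1(e;F)$ only when $e$ is a new nonterminal vertex. In that case we impose it by joining $e$ to $F$.

\textit{Step 4: $\Up_s$ is enforceable for some $s\le\delta$ such that $1/s$ is an integer.} Suppose that $\Up_s$ is enforceable for all $F$, where $s\le\delta$ and $1/s$ is not an integer. Put $t=1-\lfloor1/s\rfloor s$, so that $0<t<s$. By Steps 2 and 3, we can add a vertex $e$ and impose
\[
\Low_t(e;F\cup\{z\}),\qquad\Up_s(z;F\cup\{e\}).
\]
These give $r(F|z)=r(F,e|z)-r(e|F,z)\le s-t$. Conversely, given a colouring with $r(F|z)\le s-t$, obtain $e$ from $z$ by replacing a part of measure $t$ with unused colours. So $\Up_{s-t}$ is enforceable.

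Starting from $s=\delta$, this process gives a decreasing sequence of positive multiples of $1/q$, where $q$ is the denominator of $\delta$. It stops at the reciprocal $s$ of an integer. We fix this $s$. Both $\Up_s$ and $\Low_s$ are now available, and $2s\le b-1$.

\textit{Step 5: Independence over $z$.} Let $\Ind(F,F')$ denote the operation of adding vertices $e,e'$ and imposing
\begin{gather*}
\Up_s(z;F\cup\{e\}),\qquad\Up_s(z;F'\cup\{e'\}),\\
\Low_s(e;\{z\}),\qquad\Low_s(e';\{z,e\}).
\end{gather*}
Then $r(F,e|z)+r(F',e'|z)\le2s\le r(e,e'|z)$. So $F\cup\{e\}$ and $F'\cup\{e'\}$ are independent over $z$, and submodularity gives
\[
r(F,F'|z)=r(F|z)+r(F'|z).
\]
A colouring extends whenever the colours used outside $z$ by $F$ and by $F'$ form two disjoint sets of measure at most $s$. Enlarge these to disjoint sets of measure $s$ outside $z$, and complete each with a part of $z$ to obtain $e$ and $e'$.

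\textit{Step 6: $\Dist_{s/m}(y_1,z)$ is enforceable for every integer $m\ge2$.} Add vertices $y_2,\dots,y_m$ and $c$. Impose
\[
\Up_s(z;\{y_1,\dots,y_m\}),\quad\Up_s(z;\{y_1,c\}),\quad\Ind(\{y_1\},\{c\}),
\]
and, for $2\le i\le m$,
\[
\Ind(\{y_1,\dots,y_{i-1}\},\{y_i\}),\qquad\Low_s(y_i;\{c\}).
\]
Put $x_i=r(y_i|z)$ and $w=r(c|z)=r(z|c)$. Step 5 gives $\sum_ix_i\le s$ and $x_1+w\le s$. For $i\ge2$, (\ref{eq:tri}) gives $s\le r(y_i|c)\le x_i+w$. Hence $x_i\ge x_1$ for all $i$, and $x_1\le s/m$.

Conversely, let $y_1\setminus z$ have measure at most $s/m$. Outside $z$, choose disjoint sets $O_1,\dots,O_m$ of measure $s/m$ and $O$ of measure $s-s/m$, with $O_1\supseteq y_1\setminus z$. Inside $z$, choose disjoint sets $Z'$ and $Z''$ of measures $s/m$ and $s-s/m$. Put
\[
y_i=(z\setminus Z')\cup O_i\ \ (i\ge2),\qquad c=(z\setminus Z'')\cup O.
\]
Then $y_i\setminus c=Z''\cup O_i$ has measure $s$. The $\Up_s$ conditions and the requirement of Step 5 also hold, so the colouring extends.

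Finally, let $m$ be the denominator of $u$. Then $u$ is an integer multiple of $s/m$, and Step 2 completes the construction. Its size is polynomial in $m$.
\end{IEEEproof}

\section{Reduction of Any Problem to a Fixed Rate}\label{sec:red}
\subsection{Single unicast problems}
The idea is to place $\II$ in the $\delta$ units of the codeword that remain beside two conflicting messages.

\begin{theorem}\label{thm:unicast}
Fix a rational $b>2$. Given a problem $\II$ and a rational $d>0$, one can construct a single unicast problem $\II'$ such that
\[
\beta(\II')\le b\iff\beta(\II)\le d,
\]
and likewise with $\lambda$ in place of $\beta$. The construction takes polynomial time if the numerator and denominator of $d$ are written in unary.
\end{theorem}
\begin{IEEEproof}
Replacing $(\II,d)$ by $(q\II,qd)$, we may assume by Corollary \ref{cor:prod} that $d$ is an integer larger than $\delta$. Put $t=\delta/d$.

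The problem $\II'$ has messages $P$ and $Q$, a message $a_i$ for each message $i\in[1:n]$ of $\II$, and a message $z_j$ for each receiver $j=(k,J)$ of $\II$. For each such $j$ we attach the configuration for $\Dist_{1-t}(a_k,z_j)$, whose nonterminals are further messages. The interfering sets are as follows.
\begin{center}
\begin{tabular}{l|l}
Demand&Interfering set\\\hline
$P$ or $a_i$&empty\\
$Q$&$\{P,a_1,\dots,a_n\}$\\
$z_j$, where $j=(k,J)$&$\{P\}\cup\{a_i:i\in J\}$\\
a nonterminal $v$&$N(v)$
\end{tabular}
\end{center}

\textit{Converse.} Let $r$ be a rank function for $\II'$ of total rank at most $b$. The receiver of $Q$ gives $r(a_1,\dots,a_n|P)\le\delta$. The receiver of $z_j$ and Lemma \ref{lem:dist} give
\[
1=r(z_j|P,a_J)\le1-t+r(a_k|P,a_J).
\]
Lemma \ref{lem:embed}, with $C=\{P\}$, now yields $t\beta(\II)\le\delta$, that is, $\beta(\II)\le d$. The same argument applies to $\lambda$.

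\textit{Achievability.} Suppose that $\beta(\II)\le d$, and let $\epsilon>0$. Colour the configuration so that the sets of its terminals meet in measure $t$. Choose $m$ such that $bm$ is an integer, all colour sets are unions of cells $[\frac lm,\frac{l+1}m)$, and $\II$ has a code $f$ with $tm$-bit messages and at most $(\delta+\epsilon)m$ codeword bits.

Each message of $\II'$ has $m$ bits, which are added modulo $2$ into $m$ distinct one-bit registers. There is a set $R_0$ of $(1-t)m$ registers, and a set $R_i$ of $tm$ registers for each $i\in[1:n]$.
\begin{itemize}
\item Message $a_i$ uses $R_0\cup R_i$.
\item Message $P$ uses $R_0$ and $tm$ new registers, and $Q$ uses $m$ new registers.
\item In the configuration joining $a_k$ and $z_j$, identify the cells of $a_k\cap z_j$ with $R_k$ and those of $a_k\setminus z_j$ with $R_0$. All other cells become new registers. Each vertex uses the registers of its colour set.
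\end{itemize}
The source applies $f$ to the contents of $R_1,\dots,R_n$. It sends the result, together with the contents of all other registers.

No demand shares a register with a message that interferes with it. So a receiver can decode once it learns the registers of its demand, and only a set $R_k$ with $k\ge1$ needs attention. The receiver of $z_j$ can compute $R_i$ for all $i\notin J\cup\{k\}$ from its side-information. It therefore recovers $R_k$ using the decoder of receiver $j$ of $\II$. The receivers of $a_k$ and of the nonterminals attached to $a_k$ can compute $R_i$ for every $i\in[1:n]\setminus\{k\}$. They recover $R_k$ using the decoder of any receiver that demands $k$.

At the receivers of $Q$ and $z_j$, the unknown messages use at most $2m$ registers outside $R_1,\dots,R_n$. At every other receiver they use at most $bm$ registers in all. So at most $2^{(b+\epsilon)m}$ codewords are possible at any receiver, and Lemma \ref{lem:hash} gives $\beta(\II')\le b+\epsilon$. If $f$ is linear, the same construction with field symbols in place of bits is linear.
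\end{IEEEproof}

\subsection{Undirected problems}
We first make a problem undirected while letting the threshold grow. Two idempotent linear maps are called \textit{orthogonal} if both of their products vanish. The last part of the proof is an algebraic version of Naimark's dilation.

\begin{lemma}\label{lem:undir}
Given $\II$ and an integer $d\ge2$, one can construct an undirected problem $\GG$ such that
\begin{align*}
\beta(\GG)\le4d&\ \Longrightarrow\ \beta(\II)\le d,\\
\lambda(\GG)\le4d&\iff\lambda(\II)\le d.
\end{align*}
\end{lemma}
\begin{IEEEproof}
The vertices form disjoint blocks. In the table, $i$ ranges over the messages of $\II$, $j=(k,J)$ over its receivers, and $c$ over $\{1,2,3\}$.
\begin{center}
\begin{tabular}{l|l}
Size&Blocks\\\hline
$1$&$a_i,\ u_j,\ e_{jc}$\\
$d-1$&$\bar a_i,\ f_{jc}$\\
$d$&$C_1,\ g_{jc},\ h_{j0},\ h_{jc}$\\
$2d$&$C_2$
\end{tabular}
\end{center}
Put $C=C_1\cup C_2$. Make each of the following sets of $4d$ vertices a clique:
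\[
a_i\cup\bar a_i\cup C,\qquad e_{jc}\cup f_{jc}\cup g_{jc}\cup C_2,\qquad h_{j0}\cup\dots\cup h_{j3}.
\]
Add all edges between $e_{jc}$ and $\bar a_k$, between $h_{jc}$ and $g_{jc}$, and between $h_{j0}$ and $a_k\cup\bar a_k$. Finally, let
\[
N(u_j)=C\cup a_J\cup f_{j1}\cup f_{j2}\cup f_{j3}.
\]

\textit{Converse.} Let $r$ have total rank at most $4d$. The rank of a clique equals its size. Suppose that a clique of size $4d$ is partitioned into $K_1$ and $K_2$, and that $x$ is adjacent to all of $K_2$. Then $r(K_2|K_1,x)=|K_2|$, so $K_1$ spans $x$.

It follows that $C$ spans $h_{j0}$, that $e_{jc}\cup f_{jc}\cup C_2$ spans $h_{jc}$, and that $a_k\cup C$ spans $e_{jc}$. So $a_k\cup N(u_j)$ spans the third clique and has rank $4d$. Since $r(N(u_j))\le4d-1$, we obtain
\[
r(a_k|C,a_J)\ge r(a_k|N(u_j))\ge1.
\]
As $r(C)=3d$, Lemma \ref{lem:embed} gives $\beta(\II)\le d$, or $\lambda(\II)\le d$ in the linear case.

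\textit{Achievability.} Take a linear code for $\II$ with $m$-dimensional subspaces $V_i\subseteq\Omega=\FF^L$, padded so that $L\ge dm$. We will give each block an idempotent on $\Omega^4$, of rank at least $m$ times the size of the block, so that adjacent blocks get orthogonal idempotents. From each we can then split off orthogonal idempotents of rank $m$, one for each vertex. Their images form a linear code for $\GG$ of length $4L/m$, as required.

For $j=(k,J)$, choose a complement $U_j\supseteq V_J$ of $V_k$. After extending the field, choose a bilinear form that is nondegenerate on $\Omega$ and on every $V_i$ and $U_j$. For each such subspace $X$, let $\pi_X$ be the projection onto $X$ along $X^\perp=\{w:\langle X,w\rangle=0\}$. On the first copy of $\Omega$, put
\[
a_i=\pi_{V_i},\qquad\bar a_i=1-\pi_{V_i},\qquad u_j=1-\pi_{U_j}.
\]
Maps defined on some of the copies are extended by zero. For $i\in J$ we have $V_i\subseteq U_j$ and $U_j^\perp\subseteq V_i^\perp$, so $u_j$ is orthogonal to $a_i$. Let $C_1$ project onto the second copy of $\Omega$, and $C_2$ onto the last two copies.

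Fix $j$ and drop it from the notation. Put $A=\pi_{V_k}$ and $B=\pi_U$. Let $A_0$ be the projection onto $V_k$ along $U$, and put $B_0=1-A_0$. Choose distinct nonzero scalars $\alpha_1,\alpha_2,\alpha_3$, and let $\iota_c(w)=(w,\alpha_cw)$. On the sum $Z$ of the first two copies, define
\begin{align*}
e_c(w,y)&=\iota_c\big(Aw+\alpha_c^{-1}(A_0-A)y\big),\\
f_c(w,y)&=\iota_c\big(Bw+\alpha_c^{-1}(B_0-B)y\big).
\end{align*}
Since $e_c\iota_c=\iota_cA_0$ and $f_c\iota_c=\iota_cB_0$, these are orthogonal idempotents with images $\iota_c(V_k)$ and $\iota_c(U)$. The formulas also show that $e_c$ is orthogonal to $\bar a_k$, and $f_c$ to $u$. Put $\Pi_c=e_c+f_c$, $g_c=1_Z-\Pi_c$ and $\Pi_0=C_1$. Each of these has rank $L$.

It remains to define $h_0,\dots,h_3$. The map $G=A+B$ is invertible, because its kernel is $V_k^\perp\cap U^\perp=0$. With $K=G^{-1}-1$ we have $\Pi_c(w,y)=\iota_cG(w+\alpha_c^{-1}Ky)$. Solve the Vandermonde system
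\[
\textstyle\sum_c\mu_c=1,\qquad\sum_c\mu_c\alpha_c=\sum_c\mu_c\alpha_c^{-1}=0,
\]
and define
\[
T_c(w,y)=\mu_c\iota_c(w+\alpha_c^{-1}Ky),\quad T_0(w,y)=(0,y-Ky).
\]
Then $\sum_{c=0}^3T_c=1_Z$, and $T_c=\Pi_cT_c\Pi_c$ for $0\le c\le3$.

Let $\tilde Z$ be the external direct sum of the images of $\Pi_0,\dots,\Pi_3$. It has dimension $4L$. Define $\theta:Z\to\tilde Z$ by $\theta z=(T_cz)_c$, and let $\sigma:\tilde Z\to Z$ add the four components. Since $\sigma\theta=1_Z$, we can identify $\Omega^4$ with $\tilde Z$ by applying $\theta$ to $Z$ and mapping the last two copies onto $\ker\sigma$. Let $h_0,\dots,h_3$ be the coordinate projections of $\tilde Z$. Under the identification, $1_Z-\Pi_c$ becomes $\theta(1-\Pi_c)\sigma$, which is orthogonal to $h_c$. This map is $g_c$ for $c\ge1$, and it is $a_k+\bar a_k$ for $c=0$. So all the required orthogonality relations hold.
\end{IEEEproof}

\begin{theorem}\label{thm:undir}
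Fix a rational $b>2$. Given $\II$ and a rational $d>0$, one can construct an undirected problem $\HH$ such that
\begin{align*}
\beta(\HH)\le b&\ \Longrightarrow\ \beta(\II)\le d,\\
\lambda(\HH)\le b&\iff\lambda(\II)\le d.
\end{align*}
\end{theorem}
\begin{IEEEproof}
By Corollary \ref{cor:prod} and Lemma \ref{lem:undir}, we may assume that $\II$ is undirected and that $d$ is an integer larger than $\delta$. Form $\II'$ as in Theorem \ref{thm:unicast}, indexing the receivers of $\II$ by their demands. Obtain $\HH$ by making every interference mutual. This only enlarges interfering sets, so the converse of Theorem \ref{thm:unicast} still applies.

Suppose that $\lambda(\II)\le d$. Take the colouring and a suitable $m$ as before. Take a linear code for $\II$ with $tm$-dimensional subspaces $V_k\subseteq\Omega$, where $\delta m\le\dim\Omega\le(\delta+\epsilon)m$. Let $U_k\supseteq V_{N(k)}$ be a complement of $V_k$. We work in
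\[
P_0\oplus P_1\oplus Q_0\oplus Q_1\oplus\Omega,
\]
where $P_0,Q_0$ have dimension $(1-t)m$ and $P_1,Q_1$ have dimension $tm$. Assign
\begin{align*}
P&\mapsto P_0+P_1,&a_k&\mapsto P_0+V_k,\\
Q&\mapsto Q_0+Q_1,&z_k&\mapsto Q_0+V_k.
\end{align*}
In the configuration joining $a_k$ and $z_k$, map the cells of $a_k\cap z_k$, $a_k\setminus z_k$ and $z_k\setminus a_k$ to bases of $V_k$, $P_0$ and $Q_0$ respectively. Map the remaining $(\delta+t)m$ cells to independent vectors of $P_1+Q_1+U_k$. Each vertex receives the span of its cells.

The nonterminals decode because the colouring is proper. The interference at $a_k$ lies in $Q_0+P_1+Q_1+U_k$, and that at $z_k$ lies in $P_0+P_1+Q_1+U_k$. The interference at $P$ lies in $Q_0+Q_1+\Omega$, and that at $Q$ lies in $P_0+P_1+\Omega$. Each of these spaces is a complement of the demanded one, so $\lambda(\HH)\le b+\epsilon$.
\end{IEEEproof}

\section{Undecidability Below Rate $\frac12$}\label{sec:undec}
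Let $M$ be a matroid on $E\ne\emptyset$ with rank function $h$. Adding a parallel copy of every element affects neither property in Theorem \ref{thm:KY}, so we assume that this has been done. Following \cite{BKL2}, let $\II_M$ have message set $E$. Whenever $e\notin S$ and $h(S,e)=h(S)$, it has a receiver that knows $S$ and demands $e$. Put $d_M=|E|-h(E)$.

\begin{lemma}\label{lem:matroid}
If $M$ is almost multilinear, then $\lambda_*(\II_M)\le d_M$. If $\beta(\II_M)\le d_M$, then $M$ is almost entropic.
\end{lemma}
\begin{IEEEproof}
Take subspaces that approximate $c\,h$ within $\epsilon c$, and shrink each to dimension at most $c$. Span each by $c$ column vectors, and let ${\cal C}\subseteq(\FF^c)^E$ be the row space of the resulting matrix. Its projection to $S$ has dimension $c(h(S)+O(\epsilon))$. The source sends the coset of the message tuple modulo $\cal C$, which takes $c(d_M+O(\epsilon))$ symbols. Each receiver then knows its demand modulo a fixed subspace of dimension $O(\epsilon c)$. That many further linear symbols per receiver complete the code.

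Conversely, take a code of length at most $d_M+\epsilon$, and put $g(S)=H(W_S|Y)/\log|{\cal A}|$. This is a nonnegative combination of entropy functions, and $g(E)\ge h(E)-\epsilon$. Given $S$, extend a maximal independent subset $S_0\subseteq S$ to a basis $B$. Decodability gives $g(S)=g(S_0)$ and $g(B)=g(E)$. Hence
\[
h(S)=|S_0|\ge g(S)\ge g(B)-|B\setminus S_0|\ge h(S)-\epsilon.
\]
Letting $\epsilon\to0$ shows that $M$ is almost entropic.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Fix a rational $R>0$. If $R\ge\frac12$, achievability of rate $R$ is decidable in polynomial time. If $R<\frac12$, it is undecidable even for undirected problems, and so is the question whether $\lambda_*\le1/R$.
\end{theorem}
\begin{IEEEproof}
The first claim follows from Theorem \ref{thm:half}. Let $b=1/R>2$. Given a word, apply Theorem \ref{thm:undir} to $(\II_M,d_M)$ for every matroid $M$ in the family of Theorem \ref{thm:KY}. This gives finitely many undirected problems $\HH_M$. By Lemma \ref{lem:matroid}, if the word is nontrivial then $\beta(\HH_M)\le\lambda_*(\HH_M)\le b$ for some $M$. If the word is trivial, then $\lambda_*(\HH_M)\ge\beta(\HH_M)>b$ for all $M$. An algorithm for either question would therefore solve the word problem.
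\end{IEEEproof}

If all interfering sets have size at most two, generic vectors in $\FF^3$ give a rate $\frac13$ code. The triangular interfering sets of \cite{PrL} are already enough for undecidability.

\begin{corollary}\label{cor:three}
Achievability of rate $\frac13$ is undecidable for groupcast problems whose interfering sets have size at most three.
\end{corollary}
\begin{IEEEproof}
Given $\II$, form $\II''$ as follows. For each receiver $(k,J)$, add new messages $e$, $e'$ and $w_i$ ($i\in J$), and replace the receiver by
\[
(e,\emptyset),\quad(e',\{e\}),\quad(k,\{e,e'\}),\quad(w_i,\{e,e',i\})\ \ (i\in J).
\]
If a rank function for $\II''$ has total rank at most $3$, then $r(e,e',i)\le2=r(e,e')$. So $\{e,e'\}$ spans $J$, and $r(k|J)=1$. By Lemma \ref{lem:embed}, $\beta(\II'')\le3$ implies $\beta(\II)\le3$.

Conversely, pad a linear code for $\II$ to length at least $3$, and let $U\supseteq V_J$ be a complement of $V_k$. Give $e$ and $e'$ independent subspaces of $U$, and give every $w_i$ the subspace $V_k$. This shows that $\lambda_*(\II)\le3$ implies $\lambda_*(\II'')\le3$. Now apply the transformation to the problems $\HH_M$ in the proof of Theorem \ref{thm:main}.
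\end{IEEEproof}

\section{Gap Amplification Near Rate $\frac12$}\label{sec:gap}
The configurations of Section \ref{sec:conf} are designed for one exact rate, and they give nothing when the code is much longer. We now give a different construction, whose converse holds for codes of any length. Its messages are the points of a plane with matrix coordinates, and its interfering sets are the lines. The choice of scale in the proof is an instance of coarse differentiation (see \cite{EFW}).

\begin{theorem}\label{thm:scale}
Given a problem $\II$, a prime $p$ and an integer $D\ge1$, one can construct a groupcast problem $\KK$ such that
\[
\lambda_p(\KK)\le2+\frac{\lambda_p(\II)}D,\qquad\beta(\KK)\ge\frac{\beta(\II)}{8D}.
\]
The second inequality also holds with $\lambda$ in place of $\beta$.
\end{theorem}
\begin{IEEEproof}
Let $\II$ have $n\ge2$ messages (for $n=1$, take $\KK=\II$). Choose an integer $h$ with $(4/3)^h\ge n$, and put $M=2n^h$ and $N=DM$.

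We use three vector spaces over $\FF_p$. The space $\cal X$ has a basis element $x_i$ for each message, and $\cal S$ has a basis element $s_j$ for each receiver. The space $\cal B$ has a basis consisting of $1$ and symbols $y_{ji}$, and we identify $\FF_p$ with the span of $1$. For $j=(k,J)$, define a bilinear product by
\[
s_jx_i=\begin{cases}1&\text{if }i=k,\\0&\text{if }i\in J,\\y_{ji}&\text{otherwise.}\end{cases}
\]
The messages of $\KK$ are the pairs $(X,Y)\in{\cal X}^{M\times N}\times{\cal B}^{N\times N}$. For $S\in{\cal S}^{N\times M}$ and $T\in{\cal B}^{N\times N}$, let
\[
\ell(S,T)=\{(X,Y):Y=SX+T\}.
\]
Whenever $Y-SX-T\in GL_N(\FF_p)$, there is a receiver that demands $(X,Y)$ and has interfering set $\ell(S,T)$.

\textit{Achievability.} A linear code for $\II$ over $\FF_p$ has $L\times m$ precoding matrices $\hat x_i$ and $m\times L$ decoding matrices $\hat s_j$, with $\hat s_j\hat x_k=I_m$ and $\hat s_j\hat x_i=0$ for $i\in J$. Put $\hat1=I_m$ and $\hat y_{ji}=\hat s_j\hat x_i$, and extend this substitution linearly and entrywise. Precode message $(X,Y)$ by the block column with entries $I_{Nm},\hat X,\hat Y$. Multiplying it by the block row $(-\hat T,-\hat S,I_{Nm})$ gives the image of $Y-SX-T$ under the substitution. This is zero on $\ell(S,T)$ and invertible at the demand. The length of the code is $2+L/(Dm)$.

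\textit{Converse.} Write $\beta=\beta(\II)$, so that $\beta\le n$. Suppose that $\KK$ has a code of length $\kappa<\beta/(8D)$.

\textit{Step 1: Symmetry.} The problem $\KK$ is invariant under the maps that send $(X,Y)$ to
\[
(X+X_0,Y),\quad(X,Y+S_0X+T_0),\quad(XG',GYG'),
\]
where $X_0,S_0,T_0$ are arbitrary and $G,G'\in GL_N(\FF_p)$. These maps generate a finite group. Running all images of the code in parallel, we may assume that its rank function $r$ is invariant under this group.

\textit{Step 2: A base set.} For $0\le\nu\le M$, let $P_\nu$ be the set of messages $(X,0)$ in which only the first $\nu$ rows of $X$ may be nonzero. Choose $\nu$ to maximize $r(P_\nu)-2\kappa\nu/M$, and put $V=P_\nu$. Comparison with $P_0$ shows that $\nu\le M/2$. For $1\le q\le M/2$, the set $U_q=P_{\nu+q}$ then satisfies
\begin{equation}\label{eq:eta}
r(U_q|V)\le\eta_q:=2\kappa q/M.
\end{equation}
For $B\in\FF_p^{N\times N}$ and a set $A$ of messages, let $A+B$ be the result of adding $B$ to all second coordinates. By symmetry, the numbers
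\[
\Delta(q)=r(V+B|V),\qquad\gamma_q=r(V+B|U_q)
\]
are the same for all $B$ of rank $q$. Here $\Delta$ is defined for all $q\le N$, and it is subadditive by (\ref{eq:tri}). The message $(0,I_N)$ is decoded against $\ell(0,0)\supseteq V$, so $\Delta(N)\ge1$. Therefore
\begin{equation}\label{eq:low}
\Delta(q)\ge q/N\quad\text{whenever $q$ divides $N$.}
\end{equation}

\textit{Step 3: A copy of $\II$ at every scale.} Let $q\le M/2$. Choose $E\in\FF_p^{M\times N}$ of rank $q$, supported on rows $\nu+1,\dots,\nu+q$. Choose $E'\in\FF_p^{N\times M}$ of rank $q$, supported on the columns with these indices. Then $B=E'E$ has rank $q$. Consider the symmetries
\begin{align*}
\tau_i(X,Y)&=(X+x_iE,\,Y),\\
\sigma_j(X,Y)&=(X,\,Y+s_jE'X),
\end{align*}
and put $A_i=\tau_iV$. The map $\tau_i$ preserves $U_q$, so $A_i\subseteq U_q$. For $j=(k,J)$, the map $\sigma_j$ fixes $V$ and $A_J$, and it sends $A_k$ to $A_k+B$. Hence
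\[
r(A_k|V,A_J)=r(A_k+B|V,A_J)\ge r(A_k+B|U_q)=\gamma_q.
\]
Lemma \ref{lem:embed} and (\ref{eq:eta}) give
\begin{equation}\label{eq:gamma}
\gamma_q\le\eta_q/\beta.
\end{equation}
The same symmetries, together with $r(A_k)=r(V)$, give
\begin{align}
\Delta(q)&\le r(V+B|A_k+B)+r(A_k+B|V)\nonumber\\
&=2r(A_k|V)\le2\eta_q.\label{eq:up}
\end{align}

\textit{Step 4: A scale at which $\Delta$ is nearly additive.} By (\ref{eq:up}), $\Delta(1)\le4\kappa/M<n/N$. If $\Delta(nq)<\frac34n\Delta(q)$ held for all $q\in\{1,n,\dots,n^{h-1}\}$, we would have $\Delta(n^h)<n^h/N$, contrary to (\ref{eq:low}). So we can fix $q$ in this set with
\begin{equation}\label{eq:scale}
\Delta(nq)\ge\tfrac34n\Delta(q).
\end{equation}
Let $B_1,\dots,B_n$ be diagonal zero-one matrices of rank $q$ with disjoint supports. Put $F_l=V+B_l$ and $H_l=V+(B_1+\dots+B_l)$. All these sets have rank $r(V)$, and for $1\le l<n$,
\begin{align*}
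r(H_l,F_{l+1})&=r(V)+\Delta((l+1)q),\\
r(H_l,F_{l+1},H_{l+1})&\le r(V)+\Delta(q)+\Delta(lq).
\end{align*}
The second line follows by conditioning on $H_{l+1}$. Subtract the first line from the second and sum over $l$. Since $H_1=F_1$, the chain rule gives
\[
r(H_n|F_{[1:n]})\le n\Delta(q)-\Delta(nq).
\]
Also $r(F_{[1:n]}|V)\le n\gamma_q+\eta_q$, by (\ref{eq:tri}) applied through $U_q$. Adding these two bounds, and using (\ref{eq:tri}) once more, we get
\[
\Delta(nq)=r(H_n|V)\le n\Delta(q)-\Delta(nq)+n\gamma_q+\eta_q.
\]
Together with (\ref{eq:low}), (\ref{eq:scale}) and (\ref{eq:gamma}), this yields
\[
\frac q{2N}\le\frac{\Delta(q)}2\le\gamma_q+\frac{\eta_q}n\le\frac{2\eta_q}\beta=\frac{4\kappa q}{M\beta}.
\]
Thus $\kappa\ge\beta/(8D)$, a contradiction. Step 1 preserves linearity, so the same proof applies to $\lambda$.
\end{IEEEproof}

Lexicographic powers alone amplify a gap \cite{BKL2}, but they drive the achievable rate to zero as well. Theorem \ref{thm:scale} brings that rate back to nearly $\frac12$.

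\begin{corollary}\label{cor:gap}
Given $\II$, a prime $p$, and rationals $d\ge1$ and $\epsilon\in(0,1)$, one can construct a groupcast problem $\KK$ such that
\begin{align*}
\lambda_p(\II)\le d&\ \Longrightarrow\ \lambda_p(\KK)\le2+\epsilon,\\
\beta(\II)\ge d+\epsilon&\ \Longrightarrow\ \beta(\KK)\ge1/\epsilon.
\end{align*}
The second implication also holds with $\lambda_p$ in place of $\beta$. Consequently, if for some constant $K>3$ an algorithm that always halts distinguishes $\lambda_p\le3$ from $\lambda_p\ge K$, then $\lambda_p$ can be computed to any accuracy for all problems.
\end{corollary}
\begin{IEEEproof}
Choose $q$ with $(1+\epsilon/d)^q\ge16/\epsilon^2$. Apply Theorem \ref{thm:scale} to $\II^q$ with $D=\lceil d^q/\epsilon\rceil\le2d^q/\epsilon$, and use Corollary \ref{cor:prod}. For the last claim, take $\epsilon\le1/K$ and test $d=1,1+\epsilon,1+2\epsilon,\dots$ in turn. The first value accepted is within $\epsilon$ of $\lambda_p(\II)$.
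\end{IEEEproof}

\begin{remark}
Theorem \ref{thm:main} concerns capacity, with unrestricted block length. It shows that no effectively checkable list of configurations, of the kind asked for in \cite{LaK}, describes the problems of capacity at least $\frac13$. It does not address the scalar linear form of that question. We also leave open whether it is undecidable to distinguish capacity at least $\frac13$ from capacity at most $\epsilon$. By Corollary \ref{cor:gap}, for linear codes in characteristic $p$ this would follow if no algorithm approximates $\lambda_p$.
\end{remark}

\end{document}
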